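# Coverage Improvement and the Optimal Round Complexity of On-policy Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Yun, Lee and Jun (2026) explain the success of on-policy direct preference optimization (DPO) through *coverage improvement*: a more accurate policy covers the target better, so its next batch is more informative. We show that for general function classes this mechanism is minimax optimal at every number of rounds. For an arbitrary local coverage profile, we determine the sample complexity of $K$-round learning up to logarithmic factors, provided it is not exponential in the range of the class. For preference feedback and fixed $K$, the bounds match up to constants. Plain on-policy updates attain the optimum, although the lower bound allows arbitrary queries, exploration and data reuse. Under convex coverage, the optimal overhead over the coverage threshold is $\varepsilon^{-2/K}$, so each additional round saves a polynomial factor. Exact rewards give a quadratic saving over Bradley–Terry labels under deviation-based coverage, and at most a polylogarithmic one under variance-based coverage. Finally, for linear softmax policies, we show that on-policy DPO can converge only linearly even in dimension one, and that the $d^2$ bound for the preferential G-optimal design is sharp.

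## 1 Introduction

Language models are often aligned in a few rounds. In each round the current model generates responses, an annotator labels them, and the model is refitted with DPO or a distillation loss (Rafailov et al., 2023; Guo et al., 2024). Both labels and rounds are costly, so one would like to know the best trade-off between them.

Kim et al. (2026) analyze this procedure through the *local coverage* $C(r)$, the worst coverage of the target by a policy at distance at most $r$. A batch drawn at distance $r_{k-1}$ produces a policy at distance $r_k\le \xi\, C(r_{k-1})$, where $\xi$ is the statistical error of one batch. Under a convexity condition this recursion contracts geometrically. The overhead over the coverage threshold then falls from $\varepsilon^{-2}$ offline to $\ln(1/\varepsilon)$ on-policy.

Their lower bound concerns a single round sampled from the base policy. It leaves open whether the recursion describes the problem or only the algorithm. Indeed, for linear classes they bypass the recursion in two rounds with an optimal design. Zhao et al. (2024) also need only two rounds for general classes, under a stronger pointwise coverage condition. One might therefore expect that a well-chosen sampler makes further rounds unnecessary.

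**Our contributions.** We prove that, given only the local coverage profile and the size of the class, no sampler improves on the recursion by more than logarithmic factors.

- In Section 2, we express the guarantee of the recursion through a single quantity $\Lambda_K$, defined for every profile and every number of rounds.
- In Section 3, we prove matching lower bounds for all $K$-round learners. For classes of log-cardinality $d$ under $L^q$ coverage, the minimax sample complexity is $\widetilde\Theta(d\Lambda_K^2)$ with preferences and $\widetilde\Theta(d\Lambda_K^q)$ with exact rewards. In particular, $K+1$ rounds of on-policy DPO can need polynomially fewer labels than every $K$-round learner.
- In Section 4, we give two linear softmax examples. The first attains the linear convergence rate of Kim et al. The second answers their open question on the preferential design in the negative.

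The appendices contain a comparison with earlier work and all proofs.

## 2 Formalization of Batched Alignment

### 2.1 Problem Setup

**Notation.** The prompt and response spaces $\mathcal X,\mathcal A$ are finite, prompts have distribution $\mathcal D$, and $\pi_0$ is the base policy. We write $\sigma$ for the sigmoid and $\Delta f(x,a^1,a^2)=f(x,a^1)-f(x,a^2)$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

**Policy class.** Following Section 5.2 of Kim et al., a class $\mathcal F$ induces policies $\pi_f\propto\pi_0e^f$. The target is $\pi^*=\pi_{f^*}$ for an unknown $f^*\in\mathcal F$, and the reward is $\gamma f^*$. We work in their bounded-reward regime and set $\gamma=1/R$.

**Assumption 1 (Bounded class).** $0\in\mathcal F$, $\ln|\mathcal F|\le d$, and $\|f\|_\infty\le R$ for all $f\in\mathcal F$.

**Local coverage.** Fix $q\in[1,2]$ and define

$$
\|g\|_\pi:=\Big(\mathbb E_{x\sim\mathcal D,\,a\sim\pi(x)}\big|g(x,a)-\mathbb E_{a'\sim\pi(x)}g(x,a')\big|^q\Big)^{1/q},
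$$

$$
C_{\pi\to\pi'}:=\inf\{c>0:\ \|g\|_{\pi'}\le c\|g\|_\pi\ \text{ for all } g\in\mathcal F-\mathcal F\}.
$$

For $q=1$ these are the mean absolute deviation and the coverage used by Kim et al. for distillation. For $q=2$, the square $C_{\pi\to\pi'}^2$ is their variance-based coverage.

Put $r_0:=R/32$. A *profile* is a nondecreasing function $C:[0,\infty)\to[16,\infty)$ that is constant on $[r_0,\infty)$. We write $C_0:=C(r_0)$. No convexity or continuity is assumed.

**Assumption 2 (Local coverage).** For all $f,f^*\in\mathcal F$,

$$
C_{\pi_f\to\pi_{f^*}}\le C\big(\|f-f^*\|_{\pi_{f^*}}\big).
$$

An *instance* is a tuple $(\mathcal X,\mathcal A,\mathcal D,\pi_0,\mathcal F)$ satisfying both assumptions.

**Learners.** A *$K$-round learner with budget $N$* knows the instance, may randomize, and has unlimited computation. In each round it submits any list of triples $(x,a^1,a^2)$, chosen using the feedback from earlier rounds. It submits at most $N$ triples in total and outputs $\hat f\in\mathcal F$. We consider two kinds of feedback:

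- *Preferences:* an independent label with law $\mathrm{Bern}(\sigma(\gamma\Delta f^*))$.
- *Exact rewards:* the value $\gamma\Delta f^*$.

Let $N_K^{\rm pref}(\varepsilon)$ and $N_K^{\rm exact}(\varepsilon)$ be the least budgets with which, on every instance, some $K$-round learner achieves $\|\hat f-f^*\|_{\pi^*}\le\varepsilon$ with probability at least $1/2$ for every $f^*$.

### 2.2 Upper Bound for On-policy Updates

The on-policy algorithm starts from $\hat f_0=0$. In round $k$ it draws $n$ triples with $x\sim\mathcal D$ and $a^1,a^2\sim\pi_{\hat f_{k-1}}(x)$. With preferences, $\hat f_k$ minimizes the DPO loss on this batch, which is the negative log-likelihood. With exact rewards, $\hat f_k$ minimizes a distillation loss, so it matches every observed difference.

For $0<\varepsilon\le r_0$, define

$$
\Lambda_K=\Lambda_K(\varepsilon):=\inf_{\substack{r_1,\dots,r_{K-1}>0\\ r_K=\varepsilon}}\ \max_{1\le k\le K}\frac{R\,C(r_{k-1})}{r_k}. \tag{1}
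$$

Thus $R/\Lambda_K$ is the per-batch accuracy at which the recursion reaches $\varepsilon$ in $K$ steps. The term $k=K$ shows that $\Lambda_K\ge16R/\varepsilon$.

**Proposition 2.1 (Coverage improvement).** On every instance, $K$ on-policy rounds give $\|\hat f_K-f^*\|_{\pi^*}\le\varepsilon$ with probability at least $1-\delta$, provided that

$$
n\ge400\,\Lambda_K^2\Big(d+\ln\frac K\delta\Big)\ \text{ for DPO},\qquad n\ge(8\Lambda_K)^q\Big(d+\ln\frac K\delta\Big)\ \text{ for distillation}.
$$

This is the argument of Kim et al., written for an arbitrary profile. Our contribution is the converse.

## 3 Minimax Optimality of Coverage Improvement

### 3.1 Lower Bound for All Batched Learners

Write $\bar K:=K\wedge\lceil\log_2(R/\varepsilon)\rceil$ and $L:=\ln(d\Lambda_K)$, with $d\ge1$. We work in the range

$$
\varepsilon\le2^{-16}R,\qquad d\ge150\,\bar KL,\qquad R\ge10L. \tag{2}
$$

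The second condition asks that $d$ be at least polylogarithmic. The third allows $d$, $C_0$ and $R/\varepsilon$ to be as large as $e^{cR}$ for a small constant $c$. Coverage never exceeds $e^{O(R)}$ in any case.

**Theorem 3.1 (Lower bound for $K$-round learning).** There is a universal $c>0$ with the following property. Fix any $q\in[1,2]$, profile $C$ and $K\ge1$, and assume (2). For each kind of feedback there is an instance with one prompt on which every $K$-round learner with budget

$$
N\le c\,\frac{d\Lambda_K^2}{\bar K}\ \text{ (preferences)},\qquad N\le c\,\frac{d\Lambda_K^q}{\bar K^2L}\ \text{ (exact rewards)}
$$

has $\|\hat f-f^*\|_{\pi^*}>\varepsilon$ with probability at least $3/4$, when $f^*$ is uniform on $\mathcal F$.

If the learner may instead output an arbitrary policy $\hat\pi$, then with probability at least $3/4$ both $\mathrm{KL}(\hat\pi\|\pi^*)$ and $\mathrm{KL}(\pi^*\|\hat\pi)$ exceed $\frac12(\varepsilon/R)^q$.

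**Corollary 3.2 (Minimax sample complexity).** Under (2),

$$
\frac{d\Lambda_K^2}{\bar K}\lesssim N_K^{\rm pref}(\varepsilon)\lesssim\bar Kd\Lambda_K^2,
\qquad
\frac{d\Lambda_K^q}{\bar K^2L}\lesssim N_K^{\rm exact}(\varepsilon)\lesssim\bar Kd\Lambda_K^q .
$$

On-policy DPO and on-policy distillation attain the upper bounds.

The gaps are polylogarithmic uniformly in $K$, so the result includes fully adaptive learners. For power-law profiles, $\Lambda_K$ has a closed form.

**Corollary 3.3 (Power-law coverage).** Let $C(r)=16\vee C_0\big((r/r_0)\wedge1\big)^\alpha$ with $\alpha>0$ and $C_0\ge16$. Put $S_K:=1+\alpha+\dots+\alpha^{K-1}$. Then

$$
\Lambda_K=\frac{16R}{\varepsilon}\vee32\,C_0\Big(\frac{r_0}{\varepsilon}\Big)^{1/S_K}.
$$

In particular, for $\alpha=1$ and under (2),

$$
N_K^{\rm pref}=\widetilde\Theta\Big(\frac{dR^2}{\varepsilon^2}+dC_0^2\Big(\frac R\varepsilon\Big)^{2/K}\Big),
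\qquad
N_K^{\rm exact}=\widetilde\Theta\Big(\frac{dR^q}{\varepsilon^q}+dC_0^q\Big(\frac R\varepsilon\Big)^{q/K}\Big). \tag{3}
$$

**Linear convergence is optimal.** The profile with $\alpha=1$ has the convex majorant $16+C_0r/r_0$. For $q=1$, the hard instances therefore satisfy Assumptions 5 and 6 of Kim et al., with a perfect reward model and $\mathrm{Pdim}(\Delta\mathcal F)\le\log_2|\mathcal F|$. Their Theorem 5.1 gives error $\widetilde O(Rd/(\eta n))\vee R\eta^K$ at batch size $n\approx dC_0/\eta$. By (3), no learner improves the $1/n$ rate or the base $\eta$ by more than logarithmic factors.

**Every round helps.** For $q=2$, the overhead $(R/\varepsilon)^{2/K}$ in (3) interpolates between the offline and on-policy regimes. Take $C_0=R/\varepsilon$ and fix $K$. On the hard instance, every $K$-round learner needs $\Omega(d(R/\varepsilon)^{2+2/K})$ preferences. On the same instance, $K+1$ rounds of on-policy DPO need only $O(d(R/\varepsilon)^{2+2/(K+1)})$. The two-round guarantee for linear classes thus has no counterpart for general classes.

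**A growth condition is necessary.** If $\alpha>1$, the exponent $1/S_K$ decays geometrically. If $\alpha<1$, it always exceeds $1-\alpha$, so the overhead stays polynomial however many rounds are used.

**Remark 3.4 (The value of exact rewards).** Kim et al. argue for distillation by comparing its upper bound with that of DPO. Corollary 3.2 makes this a minimax separation when $q=1$: the costs are $d\Lambda_K$ and $d\Lambda_K^2$. When $q=2$, the two costs agree up to logarithms. The worst-case benefit of noiseless feedback therefore depends on how error and coverage are measured.

### 3.2 Constructing the Hard Instance

The instance has one level of responses for each radius $r_j$ of the recursion. A level consists of many haystacks, each containing one high-reward needle. The rewards on the needles of level $j$ encode the locations of the needles of level $j+1$. An on-policy learner can follow these pointers at one level per round.

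Two requirements prevent a direct use of pointer chasing.

1. A lower bound proportional to $d$ must allow the learner to find many deep needles early by chance. These finds must reveal nothing about the next level.
2. Assumption 2 must hold for every pair of hypotheses. Moving one deep needle can harm coverage, so it must force a large change in the function.

A Reed–Solomon secret sharing scheme meets both requirements. A few shares are independent of the secret, while different secrets disagree on most shares.

For preferences we add an *echo*, a public region whose rewards depend faintly on the whole hypothesis. It keeps coverage small, but it is too weak to be read through the label noise. This gives the rate $\Lambda_K^2$ even when $q<2$.

## 4 Tightness for Linear Softmax Policies

The hard class above is nonlinear, as it must be in view of the design result of Kim et al. We now show that two of their bounds for linear classes are also sharp. This section uses their notation: $\pi_\theta\propto\pi_0e^{\theta^\top\phi}$ with $\theta\in\mathbb R^d$ and $\|\theta\|_2\le R$. The feature covariance is $\mathbb V(\pi)$, and $C_*(r)$ is the least $c$ such that $\mathbb V(\pi^*)\preceq c\,\mathbb V(\pi_\theta)$ whenever $\|\theta-\theta^*\|_2\le r$.

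**Proposition 4.1 (Linear convergence is attained).** There is a universal $c>0$ with the following property. For every $R\ge1$ there is a problem with $d=1$, $\gamma=1/R$, $\mathbb V(\pi^*)\asymp1$, and $C_*(r)\asymp(1+r)^2$ on $[0,R]$. On it, for all $n\ge R^2$ and $K\le c\sqrt n$, on-policy DPO with batch size $n$ satisfies

$$
|\hat\theta_K-\theta^*|\ge\frac R2\Big(\frac{cR}{\sqrt n}\Big)^K
$$

with probability at least $1/2$.

On this problem, their Theorem 3.2 gives error $O(1)\vee R\eta^K$ with $\eta\asymp R\sqrt{\ln(Kn)/n}$. The contraction factors agree up to the logarithm.

Their preferential design first fixes a centered G-optimal design $\pi^{cg}(x)$ for each prompt, and then chooses a prompt marginal $\mu$. Let $\phi^g$ denote the features centered under $\pi^{cg}$. They bound the resulting prediction variance by $d^2$ and ask in Remark 4.3 whether the best $\mu$ achieves $O(d)$.

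**Proposition 4.2 (The bound $d^2$ is sharp).** For every $d\ge1$ and $\zeta\in(0,1)$, there are features of norm at most one for which each $\pi^{cg}(x)$ is unique and

$$
\min_{\mu\in\Delta(\mathcal X)}\ \max_{x,a}\ \|\phi^g(x,a)\|^2_{\mathbb V(\mu\times\pi^{cg})^{-1}}\ge\frac{d^2}{1+d\zeta^2}.
$$

## 5 Conclusion

For general function classes in the range (2), the coverage improvement recursion gives the minimax trade-off between rounds and labels. A polynomial improvement over on-policy sampling must use structure beyond the coverage profile and the size of the class. We have not closed the logarithmic gaps in Corollary 3.2, and we make no claim outside that range.

## A Related Work

### A.1 Theory of on-policy preference learning

The closest work is Kim et al. (2026), from which we take the setting, the notions of local coverage and the recursion. Their Theorem 2.2 is a lower bound for one round sampled from $\pi_0$ in a tabular model.

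Zhao et al. (2024) obtain additive dependence on coverage in two rounds, assuming that mean squared error under $\pi_0$ controls error at every point. Their lower bound does not depend on the number of rounds. Xie et al. (2025) and Foster et al. (2025) show that passive sampling can be forced to pay for poor initial coverage, and they develop exploration methods.

Han et al. (2026) give matching bounds for one round of designed comparisons in smooth parametric models. Nishikawa and Suzuki (2026) study nested rewards whose levels are uncovered successively. They prove an on-policy method minimax optimal for that class and separate it from fixed sampling. To our knowledge, no earlier result determines the sample complexity at each number of rounds in terms of local coverage.

### A.2 Lower bounds under limited adaptivity

Balancing the costs of successive rounds, as in (1), is familiar from batched bandits (Perchet et al., 2016; Gao et al., 2019). Pointer chasing underlies the round hierarchies of Nisan and Wigderson (1993) and Canonne and Gur (2017).

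We use the ramp version of Shamir's secret sharing scheme (Shamir, 1979; Blakley and Meadows, 1984). Secrets whose recovery requires many rounds also appear in Dziembowski and Pietrzak (2007). Our encoding of a label within a block is the long code (Bellare et al., 1998). Haystacks, and actions whose rewards encode the hypothesis, are known devices in structured bandits (Amin et al., 2011; Jun and Zhang, 2020). The new step is to combine these tools so that the class obeys an arbitrary prescribed coverage profile while the lower bound remains proportional to $d$.

## B Analysis of On-policy Updates

### B.1 Proof of Proposition 2.1

Put $\ell=d+\ln(K/\delta)$. Condition on the past, and let $\pi$ be the current sampler and $\hat f$ the next estimate. We first show that $\|\hat f-f^*\|_\pi\le R/(2\Lambda_K)$ with probability at least $1-\delta/K$. Expectations below are over an on-policy triple.

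*Distillation.* If $\Pr(\Delta f\ne\Delta f^*)>\ell/n$, then $f$ fits the batch with probability at most $e^{-\ell}$. By a union bound and Jensen's inequality, with probability at least $1-\delta/K$,

$$
\|\hat f-f^*\|_\pi^q\le\mathbb E|\Delta(\hat f-f^*)|^q\le(4R)^q\ell/n .
$$

*DPO.* Write $p_f=\sigma(\gamma\Delta f)$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $f$ has loss at most that of $f^*$ is bounded by

$$
\Big(\mathbb E\Big[\sqrt{p_fp_{f^*}}+\sqrt{(1-p_f)(1-p_{f^*})}\Big]\Big)^n\le\exp\Big(-\frac n2\,\mathbb E(p_f-p_{f^*})^2\Big).
$$

Hence $\mathbb E(p_{\hat f}-p_{f^*})^2\le2\ell/n$ with probability at least $1-\delta/K$. All logits lie in $[-2,2]$, where $\sigma'\ge1/10$. Since $q\le2$,

$$
\|\hat f-f^*\|_\pi^2\le\tfrac12\,\mathbb E\big(\Delta(\hat f-f^*)\big)^2\le100R^2\ell/n .
$$

In both cases the stated batch size gives the claim.

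Choose radii in (1) whose ratios are all at most $2\Lambda_K$. Since $0\in\mathcal F$ and $C\le C(r_0)$, the first sampler has coverage at most $C(r_0)$. Suppose the sampler in round $k$ has coverage at most $C(r_{k-1})$. Then

$$
\|\hat f_k-f^*\|_{\pi^*}\le\frac{R\,C(r_{k-1})}{2\Lambda_K}\le r_k,
$$

so the next sampler has coverage at most $C(r_k)$. Induction and a union bound over rounds finish the proof. ∎

### B.2 Proofs of Corollaries 3.2 and 3.3

**Corollary 3.2.** The lower bounds are Theorem 3.1. For the upper bounds we run $\bar K$ rounds, so it suffices to show $\Lambda_{\bar K}\le2\Lambda_K$ when $\bar K<K$.

For $r\in[\varepsilon,r_0]$, every sequence in (1) has a step with $r_{k-1}\ge r\ge r_k$. Therefore $RC(r)/r\le\Lambda_K$. The sequence $r_k=2^{-k}r_0\vee\varepsilon$ reaches $\varepsilon$ within $\bar K$ steps, and its $k$th ratio is at most $2RC(r_{k-1})/r_{k-1}\le2\Lambda_K$. ∎

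**Corollary 3.3.** Take $r_k=r_0(\varepsilon/r_0)^{S_k/S_K}$, with $S_0=0$. Since $S_k=\alpha S_{k-1}+1$,

$$
\frac{RC(r_{k-1})}{r_k}=\frac{16R}{r_k}\vee32C_0\Big(\frac{r_0}\varepsilon\Big)^{1/S_K}.
$$

This gives the upper bound on $\Lambda_K$. For any other sequence $(r'_k)$, take the first $k\ge1$ with $r'_k\le r_k$. Then $r'_{k-1}\ge r_{k-1}$, so its $k$th ratio is at least the one displayed. Together with $\Lambda_K\ge16R/\varepsilon$, this gives equality. Equation (3) follows from Corollary 3.2. ∎

## C Proof of Theorem 3.1

Write $\Lambda=\Lambda_K$. By (2), $\Lambda\ge2^{20}$ and $13\le L\le d$. There is one prompt, which we omit from the notation.

### Step 1: Choosing the radii

Define $\tilde r_0=r_0$ and $\tilde r_k=2RC(\tilde r_{k-1})/\Lambda$. Then $\tilde r_K>\varepsilon$, since otherwise (1) would give $\Lambda\le\Lambda/2$. There are two cases.

**Chain case.** Suppose $\tilde r_k\le\tilde r_{k-1}/2$ for all $1\le k\le K$. Set $J=K$ and $\rho_j=\tilde r_j$. For $j\ge1$, the *parent* of level $j$ is $j^-=j-1$.

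**Loop case.** Otherwise, take the first $k$ with $\tilde r_k>\tilde r_{k-1}/2$. Set $J=0$ and $\rho_0=\tilde r_{k-1}$. Level $0$ is its own parent, $0^-=0$.

In the loop case we still have $\rho_0>\varepsilon$. This is clear if $k=1$. If $k\ge2$, then $\tilde r_1\le\tilde r_0$, so monotonicity of $C$ makes the whole sequence nonincreasing and $\rho_0\ge\tilde r_K$.

In both cases,

$$
\rho_0\le\frac R{32},\qquad \rho_{j+1}\le\frac{\rho_j}2,\qquad \rho_J>\varepsilon,\qquad \rho_j\le\frac{4R\,C(\rho_{j^-})}{\Lambda}\ \text{ whenever } j \text{ has a parent}. \tag{4}
$$

It follows that $J+1\le2\bar K$ and $J+1\le\log_2\Lambda$.

### Step 2: Parameters and secret sharing

The haystack size $H$ and the echo strength $\tau$ depend on the feedback:

$$
\text{preferences:}\quad H=\lceil e^{4L}\rceil,\quad\tau=\frac{2^{11}R}{\Lambda};
\qquad
\text{exact rewards:}\quad H=\Big\lfloor\frac{(2^{-13}\Lambda)^q}{J+1}\Big\rfloor,\quad\tau=0 .
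$$

In both cases $2\le H\le\lceil e^{4L}\rceil$ and $\tau\le R/2$. Let $Q$ be the least power of two with $Q\ge\lceil e^{4L}\rceil^6$, so that $Q\le2^7e^{24L}\le e^{25L}$. Set

$$
t=\Big\lfloor\frac d{75(J+1)L}\Big\rfloor,\qquad m=6t .
$$

By (2), $t\ge1$, and hence $t\ge d/(300\bar KL)$. Also $m<Q$.

Since $H^m\le Q^t$, there is an injection $\iota:[H]^m\to\mathbb F_Q^t$. Fix distinct nonzero $\alpha_1,\dots,\alpha_m\in\mathbb F_Q$. A *sharing* of $u\in[H]^m$ is a word $(P(\alpha_i))_{i\le m}$, where $P$ is a polynomial of degree less than $3t$ whose lowest $t$ coefficients are $\iota(u)$. Each $u$ has $Q^{2t}$ sharings. We use two standard properties.

- **Distance.** A sharing determines $u$. Any two distinct sharings, of the same or different secrets, differ in more than $m/2$ coordinates. This holds because a nonzero polynomial of degree less than $3t$ has fewer than $3t$ roots.
- **Privacy.** Any $2t$ coordinates of a uniform sharing of $u$ are independent and uniform. Indeed, $P=P_{\rm low}+X^tP_{\rm high}$ with $P_{\rm high}$ uniform of degree less than $2t$, and each $\alpha_i$ is nonzero.

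### Step 3: The instance

A hypothesis is a tuple $\omega=(u_0,\dots,u_J,w_0,\dots,w_J)$. Here $u_j\in[H]^m$, and $w_j$ is a sharing of $u_{j+1}$, with the convention $u_{J+1}:=u_J$. In the chain case $u_0=(1,\dots,1)$ is fixed. In the loop case it is unrestricted.

Let $\Omega$ be the set of hypotheses. The words $w_0,\dots,w_J$ determine $\omega$, so

$$
\ln|\Omega|\le3t(J+1)\ln Q\le d .
$$

Under the uniform law on $\Omega$, the unrestricted $u_j$ are independent and uniform. Given them, the $w_j$ are independent uniform sharings.

**Blocks and labels.** There is one *echo block* $e$. There are also *haystack blocks* $(j,i,s)$ for $0\le j\le J$, $i\in[m]$ and $s\in[H]$. The block $(j,i,u_{j,i})$ is the *needle* of haystack $(j,i)$. Define labels by

$$
\ell_\omega(e)=\omega,\qquad \ell_\omega(j,i,s)=\begin{cases}w_{j,i}&s=u_{j,i},\\ \perp&\text{otherwise}.\end{cases}
$$

Let $\Sigma=\Omega\sqcup\mathbb F_Q\sqcup\{\perp\}$. A response is a pair $(b,z)$, where $b$ is a block and $z\in\{0,1\}^\Sigma$.

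**Policies.** Let $\bar\nu$ put mass $1/2$ on $e$ and spread the rest uniformly over the haystack blocks. Let $U_{\omega,j}$ be uniform on the $m$ needles of level $j$. Set

$$
p_j=2(4\rho_j/R)^q,\qquad p=\sum_{j=0}^Jp_j,\qquad \nu_\omega=(1-p)\bar\nu+\sum_{j=0}^Jp_jU_{\omega,j}.
$$

By (4), $p_0\le1/4$ and $\sum_{l\ge j}p_l\le2p_j$. In particular $p\le1/2$.

Put $h_e=\tau$, and $h_b=R/2$ for every haystack block. Define

$$
\pi_\omega(b,z)=\nu_\omega(b)\,2^{-|\Sigma|}\,\frac{2\exp\big(-h_b\,z(\ell_\omega(b))\big)}{1+e^{-h_b}} .
$$

Given $b$, the bits of $z$ are independent, and all are fair except possibly the bit indexed by $\ell_\omega(b)$.

Fix any $\omega_0\in\Omega$. Take $\pi_0=\pi_{\omega_0}$, $f_\omega=\ln(\pi_\omega/\pi_0)$ and $\mathcal F=\{f_\omega:\omega\in\Omega\}$. Then $\pi_{f_\omega}=\pi_\omega$ and $0\in\mathcal F$.

For $g=f_{\omega'}-f_{\omega''}$,

$$
g(b,z)=\ln\frac{\nu_{\omega'}(b)}{\nu_{\omega''}(b)}+h_b\Big(z(\ell_{\omega''}(b))-z(\ell_{\omega'}(b))\Big). \tag{5}
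$$

The label of a given block determines its mass. Hence $g$ vanishes outside

$$
B=\{b:\ell_{\omega'}(b)\ne\ell_{\omega''}(b)\}.
$$

The first term in (5) is zero on $e$. On a haystack block its absolute value is at most $\ln(1+(J+1)H)\le5L\le R/2$. Thus $|g(b,z)|\le2h_b\le R$. Taking $\omega''=\omega_0$ verifies Assumption 1.

### Step 4: Verifying the coverage profile

For $g$ and $B$ as above and any $\omega\in\Omega$, define

$$
M_\omega(g)=\Big(\sum_{b\in B}\nu_\omega(b)\,h_b^q\Big)^{1/q}.
$$

**Lemma C.1.**

1. $\frac12M_\omega(g)\le\|g\|_{\pi_\omega}\le4M_\omega(g)$.
2. If $\omega,\omega^*$ have $w_j\ne w_j^*$, then $\|f_\omega-f_{\omega^*}\|_{\pi_{\omega^*}}>\rho_j$.
3. If $\omega'\ne\omega''$, then $M_\omega(g)\ge2^9R/\Lambda$ for every $\omega$.

*Proof.* (1) Centering at most doubles the $L^q$ norm, and $|g|\le2h_b$ on $B$. This gives the upper bound.

For the lower bound, fix $b\in B$. At least one of the two labels in (5) differs from $\ell_\omega(b)$. Its bit is fair and independent of the others, and flipping it changes $g$ by $h_b$. By convexity, $\mathbb E[\,|g-y|^q\mid b\,]\ge(h_b/2)^q$ for every constant $y$. Take $y=\mathbb E_{\pi_\omega}g$ and average over blocks.

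(2) More than $m/2$ indices $i$ have $w_{j,i}\ne w^*_{j,i}$. For each of them, the block $(j,i,u^*_{j,i})$ has label $w^*_{j,i}$ under $\omega^*$, and label $w_{j,i}$ or $\perp$ under $\omega$. Therefore

$$
M_{\omega^*}(f_\omega-f_{\omega^*})^q>\frac{p_j}2\Big(\frac R2\Big)^q=(2\rho_j)^q,
$$

and part 1 applies.

(3) The two hypotheses differ in some word $w_j$. Thus $B$ contains $e$ and more than $m/2$ haystack blocks. Since $\nu_\omega\ge\bar\nu/2$,

$$
M_\omega(g)^q\ge\frac{\tau^q}4+\frac{(R/2)^q}{8(J+1)H}.
$$

The first term gives the claim for preferences. The second gives it for exact rewards. ∎

By part 2, distinct hypotheses give distinct functions.

Now fix $\omega,\omega^*$. If $u_j=u_j^*$ for all $j$, then $\nu_\omega=\nu_{\omega^*}$, and part 1 gives $C_{\pi_\omega\to\pi_{\omega^*}}\le8\le C(0)$.

Otherwise, let $j$ be the first level with $u_j\ne u_j^*$. Then $\nu_{\omega^*}\le\nu_\omega+\sum_{l\ge j}p_lU_{\omega^*,l}$. For every nonzero $g\in\mathcal F-\mathcal F$, this gives

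$$
M_{\omega^*}(g)\le M_\omega(g)+\frac R2(2p_j)^{1/q}\le M_\omega(g)+8\rho_j .
$$

Level $j$ has a parent, because $u_0$ is fixed in the chain case. Parts 1 and 3, together with (4), yield

$$
C_{\pi_\omega\to\pi_{\omega^*}}\le8\Big(1+\frac{8\rho_j\Lambda}{2^9R}\Big)\le8+\frac{C(\rho_{j^-})}2\le C(\rho_{j^-}).
$$

The word $w_{j^-}$ determines $u_j$, so $w_{j^-}\ne w^*_{j^-}$. By part 2, $\|f_\omega-f_{\omega^*}\|_{\pi_{\omega^*}}>\rho_{j^-}$. Since $C$ is nondecreasing, Assumption 2 holds.

### Step 5: The last word is hard to guess

A *label algorithm* queries haystack blocks and is told their labels. It uses at most $K$ rounds in the chain case, and any number of rounds in the loop case.

**Lemma C.2.** Let $\omega$ be uniform on $\Omega$, and suppose $22N\le tH$. A label algorithm making at most $2N$ queries outputs $w_J$ with probability at most

$$
\Big(\frac{22N}{tH}\Big)^{t/2}+Q^{-t}.
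$$

*Proof.* We may assume that the algorithm is deterministic and never repeats a query.

In the chain case, call a query in round $k\in\{1,\dots,K\}$ *early* if its level is at least $k$. After the queries of round $k$ are submitted, answer the early ones one at a time, and then reveal all of $w_{k-1}$. The algorithm now knows $w_0,\dots,w_{k-1}$ and $u_0,\dots,u_k$, which determine the answers to its other queries. In the loop case, call every query early and reveal nothing extra. A *hit* is an early query that finds a needle.

*The posterior of the unknown needles.* Consider a possible transcript just before an early query in round $k$, with fewer than $t$ hits so far. In the chain case, observing it is equivalent to the following constraints:

1. The words $w_0,\dots,w_{k-2}$, and hence $u_0,\dots,u_{k-1}$, take given values.
2. For $j\ge k$, we have $u_{j,i}\in T_{j,i}$. The set $T_{j,i}$ is a singleton if that needle was hit. Otherwise it is the set of unqueried positions in the haystack.
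3. Fewer than $t$ specified coordinates of $w_{k-1},\dots,w_J$ take given values.

Condition on $(u_0,\dots,u_J)$. Constraints 1 and 3 are then independent. The probability of constraint 1 depends only on $u_0,\dots,u_{k-1}$. By privacy, the probability of constraint 3 does not depend on any $u_j$.

Bayes' rule now shows that, given the transcript, the $u_{j,i}$ with $j\ge k$ are independent and uniform on the sets $T_{j,i}$. In the loop case the same argument applies to $u_0$, with constraint 1 omitted and constraint 3 imposed on $w_0$.

*There are few hits.* Call an early query *fresh* if its haystack has received fewer than $H/2$ previous queries. Until the $t$th hit, a fresh query is a hit with conditional probability at most $2/H$.

Each haystack yields at most one hit, so at most $4N/H\le t/2$ hits are not fresh. If $t$ hits occur, then at least $s=\lceil t/2\rceil$ of the first $t$ are fresh. A union bound over their positions in the query sequence gives

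$$
\Pr(\text{at least } t \text{ hits})\le\binom{2N}{s}\Big(\frac2H\Big)^s\le\Big(\frac{8eN}{tH}\Big)^s\le\Big(\frac{22N}{tH}\Big)^{t/2}.
$$

*Few hits do not determine $w_J$.* Every query to level $J$ is early, and $w_J$ is never revealed. Condition on all the $u_j$ and on a final transcript with fewer than $t$ hits. Then $w_J$ is a uniform sharing conditioned on fewer than $t$ coordinates. By privacy, any $t$ further coordinates are still independent and uniform. The output is therefore correct with probability at most $Q^{-t}$. ∎

### Step 6: From labels to feedback

We show that a learner within the budget of the theorem guesses $w_J$ with probability at most $1/4$. On a haystack block, $f_\omega(b,z)$ is a known function of $b$, $z$ and $\ell_\omega(b)$.

**Exact rewards.** Here $f_\omega=0$ on the echo block. Each triple can therefore be simulated with at most two label queries in the same round. If $N\le tH/550$, Lemma C.2 bounds the success probability by $5^{-t}+Q^{-t}\le1/4$. Our parameters satisfy

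$$
tH\gtrsim\frac{d\Lambda^q}{\bar K^2L}.
$$

**Preferences.** Suppose $N\le2^{-24}tL\Lambda^2$. This covers the stated budget, since $tL\ge d/(300\bar K)$.

Let $\mathbb P$ be the joint law of $\omega$, the learner's randomness and its transcript. Let $\mathbb P_0$ be the corresponding law when the feedback is generated with $f_\omega$ replaced by zero on the echo block.

By (5), $|f_\omega|\le\tau$ on that block, so each logit changes by at most $2\gamma\tau$. Since $\sigma'\le1/4$, we have $\mathrm{KL}(\mathrm{Bern}(\sigma(y))\|\mathrm{Bern}(\sigma(y')))\le(y-y')^2/8$. The chain rule gives

$$
\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\frac{N\gamma^2\tau^2}2=\frac{2^{21}N}{\Lambda^2}\le\frac{tL}8 .
$$

Let $E$ be the event that the guess is correct. Under $\mathbb P_0$, the learner can be simulated by a randomized label algorithm. Moreover,

$$
\frac{22N}{tH}\le\frac{L\Lambda^2}{(d\Lambda)^4}\le e^{-2L}.
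$$

Lemma C.2 therefore gives $\mathbb P_0(E)\le2e^{-tL}$. By data processing,

$$
\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P_0)+\ln2}{\ln(1/\mathbb P_0(E))}\le\frac{tL/8+\ln2}{tL-\ln2}\le\frac14,
$$

where the last step uses $tL\ge13$.

### Step 7: From guessing to estimation

Let $\omega^*$ be the true hypothesis. Suppose $\hat f=f_{\hat\omega}$ has error at most $\varepsilon$. Since $\varepsilon<\rho_J$, Lemma C.1(2) gives $\hat w_J=w_J^*$. By Step 6, this happens with probability at most $1/4$. This proves the first claim.

For arbitrary policies we use $D_{\rm H}^2(\pi,\pi')=\sum_a(\sqrt{\pi(a)}-\sqrt{\pi'(a)})^2$, which is at most either KL divergence. Suppose $w_J\ne w_J^*$. As in Lemma C.1(2), the labels of $\omega$ and $\omega^*$ differ on haystack blocks of total $\nu_{\omega^*}$-mass greater than $p_J/2$.

On each such block, the two conditional laws differ in exactly two bits. Each of these bits is fair under one law and has mean $\beta=\sigma(-R/2)$ under the other. The Hellinger affinity of the conditional laws is therefore

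$$
\kappa=\Big(\sqrt{\beta/2}+\sqrt{(1-\beta)/2}\Big)^2=\frac12+\sqrt{\beta(1-\beta)}\le0.7 .
$$

If the block has masses $y$ and $y^*$, its contribution to $D_{\rm H}^2$ is

$$
y+y^*-2\kappa\sqrt{yy^*}\ge(1-\kappa^2)y^*\ge y^*/2 .
$$

Hence $D_{\rm H}^2(\pi_\omega,\pi_{\omega^*})\ge p_J/4>2(\varepsilon/R)^q$.

Now suppose $D_{\rm H}^2(\hat\pi,\pi^*)\le\frac12(\varepsilon/R)^q$. By the triangle inequality, any $\pi_\omega$ nearest to $\hat\pi$ in Hellinger distance has $w_J=w_J^*$. Step 6 again bounds the probability by $1/4$. ∎

## D Analysis of the Linear Softmax Examples

### D.1 Proof of Proposition 4.1

Take one prompt, $M=\lceil20R\rceil$, $\mathcal A=\{0,1/M,\dots,1\}$ and $\phi(a)=a$. Let $\theta^*=R/2$ and $\pi_0(a)\propto e^{-\theta^*a}$, so that $\pi^*$ is uniform.

**Step 1: Moments and coverage.** Let $s=|\theta-\theta^*|\le3R/2$. Up to the reflection $a\mapsto1-a$, we have $\pi_\theta(a)\propto e^{-sa}$. The normalizer is at least $M\int_0^1e^{-sx}\,dx\ge M/(1+s)$. Therefore

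$$
\pi_\theta(a)\le\frac{1+s}M\,e^{-sa},\qquad\text{where}\quad\frac{1+s}M\le\frac18 .
$$

Every interval of length $1/(4(1+s))$ thus has mass at most $1/2$, so $\mathbb V(\pi_\theta)\gtrsim(1+s)^{-2}$. Also $a^4e^{-sa}\lesssim(1+s)^{-4}e^{-(1+s)a/2}$, and summing the geometric series gives $\mathbb E a^4\lesssim(1+s)^{-4}$.

For $\Delta=a^1-a^2$, we conclude that

$$
v:=\mathbb E\Delta^2=2\mathbb V(\pi_\theta)\asymp(1+s)^{-2},\qquad\mathbb E\Delta^4\lesssim v^2 .
$$

This proves the claims about $\mathbb V(\pi^*)$ and $C_*$. Combined with the density ratio bound $C_*(r)\le e^{2r}$, it also gives a majorant $(1+c'r)^2$, as allowed by Assumption 4 of Kim et al.

**Step 2: One round.** Condition on the past and let $s_k=|\hat\theta_k-\theta^*|$. For the next batch, with labels $y_i$, put

$$
S=\sum_{i=1}^n\Delta_i\big(y_i-\sigma(\Delta_i/2)\big),\qquad V=\sum_{i=1}^n\Delta_i^2 .
$$

The DPO loss has derivative $-S/R$ at $\theta^*$, and second derivative at most $V/(4R^2)$ everywhere. Its minimizer on $[-R,R]$ is an endpoint or a stationary point. Hence, when $V>0$,

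$$
s_{k+1}\ge\frac R2\wedge\frac{4R|S|}V .
$$

The summands of $S$ have mean zero, variance $\asymp v$ and third absolute moment $\lesssim v^{3/2}$. The Berry–Esseen theorem gives $\Pr(|S|\le x\sqrt{nv})\lesssim x+n^{-1/2}$ for all $x>0$. Chebyshev's inequality gives $\Pr(V>2nv)\lesssim1/n$.

Put $\eta=R/\sqrt n\le1$. Outside these two events, $4R|S|/V\ge2x\eta/\sqrt v\gtrsim x\eta s_k$. Also $\eta s_k/3\le R/2$. After rescaling $x$, there is a universal $c_1$ such that

$$
\Pr\big(s_{k+1}<x\eta s_k/3\ \big|\ \text{past}\big)\le c_1(x+n^{-1/2}),\qquad0<x\le1 . \tag{6}
$$

**Step 3: Iteration.** Let $X_k=1\wedge\frac{3s_{k+1}}{\eta s_k}$, with $X_k=1$ if $s_k=0$. Let $Y_k=-\ln(X_k\vee n^{-1/2})$. Integrating (6) gives $\mathbb EY_k\le2c_1$. By Markov's inequality, $\sum_{k<K}Y_k\le8c_1K$ with probability at least $3/4$.

If $K\le\sqrt n/(8c_1)$, then (6) also shows that all $X_k\ge n^{-1/2}$ with probability at least $3/4$. On both events, since $s_0=R/2$,

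$$
s_K\ge\frac R2\Big(\frac{e^{-8c_1}\eta}3\Big)^K . \qquad∎
$$

### D.2 Proof of Proposition 4.2

Let $v_0,\dots,v_d\in\mathbb R^d$ be the vertices of a centered regular simplex, scaled so that $\frac1{d+1}\sum_av_av_a^\top=I$. Then $\|v_a\|_2^2=d$.

Take $\mathcal X=[d]$ and $\mathcal A=\{0,\dots,d\}$. For each $x$, choose an orthogonal matrix $O_x$ with $O_xv_0=\sqrt d\,e_x$, and set

$$
A_x=\zeta I+(1-\zeta)e_xe_x^\top,\qquad\phi(x,a)=A_xO_xv_a/\sqrt d .
$$

These features have norm at most one, and $\phi(x,0)=e_x$.

For fixed $x$, the $d+1$ features are affinely independent. A design $\pi$ therefore needs full support to have invertible covariance. The augmented features $(1,\phi(x,a))$ form a basis, so the leverage of the $a$th one under $\pi$ is $1/\pi(a)$. By the Schur complement formula, its centered prediction variance is $1/\pi(a)-1$. The maximum over $a$ is minimized only by the uniform design.

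Thus $\pi^{cg}(x)$ is uniform, $\phi^g=\phi$, and the conditional covariance is $A_x^2/d$. For any prompt marginal $\mu$,

$$
\mathbb V(\mu\times\pi^{cg})=\frac1d\,\mathrm{diag}\Big(\mu(x)+\zeta^2(1-\mu(x))\Big)_{x\in[d]} .
$$

Some $x$ has $\mu(x)\le1/d$. For this prompt,

$$
\|\phi^g(x,0)\|^2_{\mathbb V(\mu\times\pi^{cg})^{-1}}\ge\frac d{1/d+\zeta^2}=\frac{d^2}{1+d\zeta^2}. \qquad∎
$$
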